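# The Sharp Minimax Bias of Negative Transfer in Collective Factorization of Many Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective matrix factorization (CMF) fits one factor to several matrices. Lan, Wang and Huan showed that it is biased when the true factors differ. They also gave a lower bound that decays like a $d$-th root of the sample size, where $d=k(n-k)$ is the dimension of the Grassmannian $\mathbb G_k^n$.

We determine how far lower bounds for their loss can be raised when there are many matrices. Fix $n\ge3$ and $1\le k<n$. As the number $m$ of matrices grows, the best lower bound valid for all observation schemes is
$$\bar\rho-(\gamma_d+o(1))\,\mathrm{vol}(\mathbb G_k^n)^{1/d}\,m^{-1-1/d}.$$
Here $\bar\rho$ is the risk of a random guess, and $\gamma_d\in(1/5,1)$ depends only on $d$. The same expansion, with the same constant, holds for the max-min mean distance on every compact connected homogeneous submanifold of Euclidean space of dimension $d\ge2$. To our knowledge, the existence of the constant is new even for the two-dimensional sphere.

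## 1 INTRODUCTION

CMF assumes that several low-rank matrices have a common column space. The damage caused by a failure of this assumption is called *negative transfer*. Lan, Wang and Huan [7] measured it by the mean distance from the estimated subspace to the true ones. For two matrices, they obtained a minimax lower bound with a bias term, and a second bound of order $|\vec\omega|^{-1/d}$ in the number of observed entries. They noted that the setting extends to more matrices, and gave no matching upper bound. *How large is the bias, and what part does a $d$-th root play in it?*

We first identify the best possible lower bound with a geometric quantity. An adversary places $m$ points on the Grassmannian so that every point is far from them on average. We then find the first two terms of this quantity as $m\to\infty$, for fixed $n\ge3$ and $k$. The second term is the most that data can gain over a random guess in the worst case. It has order $m^{-1-1/d}$, so a $d$-th root does occur, in the number of matrices.

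The geometric problem is known as *max-min polarization*, and its first term is classical [3, Chapter 14]. Stolarsky [12] studied it on spheres, and it is solved on the circle [6]. On spheres, Wagner [14, 15] proved bounds of order $m^{-1-1/d}$ for the second term. Related order bounds are known for quadrature on manifolds and Grassmannians [4, 5]. Limiting constants are known to exist for polarization with non-integrable Riesz kernels [2], and for the second term of certain Riesz *energies* [9]. We know of no such result for the present problem in any dimension $d\ge2$. We prove that the constant exists, is the same for all homogeneous spaces of dimension $d$, and lies between two absolute constants.

The difficulty is that distance is a long-range kernel, while the objective is a minimum over all points. A defect in one place can therefore spoil a whole configuration. Our proof copies a piece of an optimal configuration many times and repairs the seams. Cutting and pasting by means of a flux follows the screening method of Sandier and Serfaty [10] and of [9]. Matching moments locally, and moving points along polynomial gradients, are ideas from [15] and [1]. The main new steps are a repair lemma that turns errors of small average into a bound at every point, and a choice of scale that needs no regularity of optimal configurations.

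Section 2 fixes notation. Section 3 gives the statistical reduction and a first bound, and Section 4 states the sharp bound. Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2 PRELIMINARIES

**Subspaces.** We identify each element of $\mathbb G_k^n$ with its orthogonal projection matrix. As in [7], $\rho$ is the Frobenius distance between projections, and $\theta(M)$ is the column space of a rank-$k$ matrix $M$.

**CMF Estimator.** An estimator $\hat\theta$, possibly randomized, maps observations of $M_1,\dots,M_m$ to one element of $\mathbb G_k^n$. Observations may be partial or noisy, and all tuples of column spaces are allowed. The minimax risk is
$$\mathfrak M_m=\inf_{\hat\theta}\sup_{M_1,\dots,M_m}\mathbb E\,\frac1m\sum_i\rho(\hat\theta,\theta(M_i)).$$
For $m=2$ this uses the loss of [7, Equation 6].

**Homogeneous Spaces.** By a *homogeneous space* $X$ we mean a compact connected smooth submanifold of Euclidean space, of dimension $d\ge2$, on which a compact group of Euclidean isometries acts transitively. Spheres of dimension at least two are examples. So is $\mathbb G_k^n$ for $n\ge3$ and $1\le k<n$.

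Let $\rho$ denote Euclidean distance and $|\cdot|$ Riemannian volume. Let $\bar\rho$ be the mean distance from a point to a uniform random point. Define
$$\beta_m(X)=\max_{x_1,\dots,x_m\in X}\ \min_{x\in X}\ \frac1m\sum_i\rho(x,x_i).$$
Balls $B(x,t)$ and open $t$-neighborhoods $U^t$ refer to geodesic distance, which is comparable to $\rho$.

**Scaling.** Let $X_m$ be the dilate of $X$ with volume $m$. A *configuration* $\nu$ is a sum of $m$ unit point masses on $X_m$, with repetitions allowed. We identify functions with measures through the volume, and write $\langle f\rangle$ for the total mass of $f$ divided by $m$. Put
$$Kf(x)=\int\rho(x,y)\,df(y).$$
The function $K1$ is constant, and it equals $\langle K\nu\rangle$ for every configuration. The quantity to be studied is
$$c_m(X):=\min_\nu\,(K1-\min K\nu)=|X|^{-1/d}m^{1+1/d}\,(\bar\rho-\beta_m(X)).\tag{1}$$

Length scales on $X_m$ are always fixed first, and $m$ is then taken large enough. Constants $c,C>0$ may depend on the spaces, but not on $m$ or on the scales.

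**Fluxes.** A *flux* $J$ is a tangent-vector-valued measure, with total variation $|J|$. Its divergence is the distribution $\phi\mapsto-\int\nabla\phi\cdot dJ$.

**Poisson Kernel.** Let $D=\sqrt{-\Delta}$ and $P_t=e^{-tD}$ on $X_m$. This is a symmetric Markov semigroup. The two-sided Gaussian heat kernel bounds [8] and subordination give
$$P_t(x,y)\asymp t\,(t+\rho(x,y))^{-d-1}.$$
We use the following direct consequences, where $f$ is a nonnegative measure.

- **(P1)** $P_tf(x)\le C_aP_tf(x')$ if $\mathrm{dist}(x,x')\le at$. For $s\le t$, we have $P_s\le C(t/s)^dP_t$ and $P_t\le C(t/s)P_s$.
- **(P2)** $P_t(x,\cdot)$ has mass at most $Ct/(t+R)$ outside $B(x,R)$.
- **(P3)** $f(B(x,R))\le CR^{d+1}t^{-1}P_tf(x)$ for $R\ge t$. Also $P_tf\le Ct^{-d}\sup_xf(B(x,t))$.
- **(P4)** $f(U)\le C|U^t|\sup P_tf$, and $1_{U^t}\le CP_t1_{U^t}$.

**Cubes.** Take normal coordinates $y$ at a point of $X_m$, for any orthonormal frame. Replace $y_1$ by the integral of the volume density from $0$ to $y_1$. The new coordinates preserve volume. An *$L$-cube* is the set $[-L/2,L/2]^d$ in such coordinates. For fixed $L$, their distortion of lengths tends to one as $m\to\infty$, uniformly over cubes.

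For large $m$, disjoint $L$-cubes cover all but an arbitrarily small fraction of $X_m$. To see this, cover most of $X$ by finitely many disjoint, nearly Euclidean coordinate boxes. In each dilated box, place aligned cubes on a grid of spacing slightly above $L$.

## 3 A PRIMARY BOUND

Our first proposition shows that $\beta_m=\beta_m(\mathbb G_k^n)$ is exactly the bias of negative transfer.

**Proposition 1.** *Suppose each $\theta(M_i)$ can be estimated separately with worst-case expected error at most $\varepsilon$. Then*
$$\beta_m\le\mathfrak M_m\le\min\{\beta_m+\varepsilon,\ \bar\rho\}.$$
*The lower bound holds for every observation scheme. It is an equality for complete noiseless observations.*

For two matrices, the triangle inequality gives $\beta_2=\tau/2$, where $\tau$ is the diameter of $\mathbb G_k^n$. The bound in [7, Proposition 1] is at most $\tau/4$, and the bound in [7, Theorem 9] tends to zero with the sample size. For many matrices, the question is how closely $\beta_m$ approaches $\bar\rho$. A standard positive-definiteness argument gives a first restriction.

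**Proposition 2.** *Every homogeneous space satisfies $\liminf_m c_m(X)\ge \dfrac{d}{\pi(d+1)}$.*

## 4 THE SHARP BOUND

We introduce five tools and then state the main theorem.

**Local Operators.** Fix a smooth function $\varphi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $S_r=\varphi(rD)$ and $H_r=(I-S_r)K$. Let $\Delta^{-1}$ vanish on constants. Absolute values and inequalities between operators refer to their kernels.

**Lemma 3.** *The operator $K$ is invertible on distributions. The operator $\mathcal E=\nabla\Delta^{-1}K^{-1}$ satisfies*
$$\mathcal E1=0,\qquad \operatorname{div}\mathcal EK\nu=\nu-1,\qquad K\operatorname{div}\mathcal EW=W-\langle W\rangle\tag{2}$$
*for configurations $\nu$ and functions $W$. Moreover:*

*(a)* $|S_r|+r^{-d-1}|H_r|+r^d|\mathcal ES_r|+r^d|\mathcal EP_r|+r^{d+1}|P_r\operatorname{div}\mathcal E|\le CP_r$.

*(b) $|\mathcal EH_r|\le CrP_r$ at distances at least $r$. The composition $P_r|\mathcal EH_r|$ is at most $CrP_r$ everywhere.*

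*(c) Fix $r,L$ and let $m\to\infty$. In the coordinates of an $L$-cube, the kernels of $S_r,H_r,\mathcal ES_r$ converge uniformly, and $\mathcal EH_r(\cdot,y)$ converges in $L^1$, uniformly in $y$. The convergence is uniform over cubes, and the limits depend on $X$ only through $d$.*

**Rounding.** Let $\ell\ge1$, and let $\{y_j\}$ be a maximal $\ell$-separated set. Partition $X_m$ into its Voronoi cells $V_j$. Call two cells *adjacent* if their centers are within $3\ell$.

**Lemma 4.** *Let $\mu$ be a signed measure and $\mathcal D$ a family of cells. Suppose $\mu(V_j)\ge0$ and $|\mu|(V_j)\le C_0\ell^d$ on $\mathcal D$, and each connected component of $\mathcal D$ has integer mass. Then there are integers $0\le N_j\le C\ell^d$ and fluxes $J_j$ such that*
$$\operatorname{div}\sum_{\mathcal D}J_j=\sum_{\mathcal D}\big(N_j\delta_{y_j}-\mu|_{V_j}\big).$$
*Each $J_j$ is supported within $3\ell$ of $y_j$ and has mass at most $C\ell^{d+1}$. Here $C$ may depend on $C_0$.*

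**Moving Points.** A well-spread configuration can imitate a small divergence, up to a local error in its potential.

**Lemma 5.** *There is $\delta>0$ with the following property. Let $\nu$ be a configuration, and let $J,F$ be fluxes with $\operatorname{div}J=\nu-1$ and $P_t|J|,P_t|F|\le\delta t$. Then some configuration $\tilde\nu$ satisfies, almost everywhere,*
$$|K(\tilde\nu-\nu+\operatorname{div}F)|\le Ct^dP_t|F|.$$

**Repair.** The next lemma charges for errors only through their average. We write $W_-=\max(-W,0)$.

**Lemma 6.** *Let $\nu$ be a configuration with $\operatorname{div}J=\nu-1$ and $P_r|J|\le C_0r$. Let $W$ be continuous with $\mathcal EW$ integrable. Suppose a measure $e\ge0$ satisfies*
$$W_-+r^dP_r|J-\mathcal EW|\le P_re\le C_0r^{d+1}.$$
*Then $c_m(X)\le\langle W\rangle+C\langle e\rangle$ for large $m$, where $C$ depends only on $X$ and $C_0$.*

**Choice of Scale.** A bound on the average of a potential is enough to find a scale at which its large values are cheap to remove.

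**Lemma 7.** *Given $a,C_0,\epsilon>0$, there is a finite set of scales $r\ge1$, independent of $m$, with the following property. If $v\ge0$ and $\langle v\rangle\le C_0$, then at one of these scales the set $Z=\{P_rv>r^{d+1}\}$ satisfies*
$$r^{d+1}|Z^{ar}|\le\epsilon m.$$

### 4.1 THE MAIN THEOREM

**Theorem 8.** *For each $d\ge2$ there is a constant $\gamma_d$ such that every $d$-dimensional homogeneous space $X$ satisfies*
$$\beta_m(X)=\bar\rho-(\gamma_d+o(1))\,|X|^{1/d}\,m^{-1-1/d}\qquad(m\to\infty).$$
*Moreover,*
$$\frac15<\frac{d}{\pi(d+1)}\le\gamma_d\le\frac{\sqrt e}{\pi}\sqrt{1+\frac2d}\,\Big(\frac{d+1}2\Big)^{1/d}<1.\tag{3}$$

For $X=\mathbb G_k^n$, the terms have the following meaning.

- $\bar\rho$: with many matrices, the worst-case risk of the best CMF estimator approaches that of ignoring the data.
- $m^{-1-1/d}$: this is the exact order of the advantage that complete observations give over that guess.
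- $|X|$ and $\gamma_d$: to leading order, the advantage depends on the factor space only through its volume and dimension.

## 5 PROOFS AND REMARKS

**Proof of Proposition 1.**

Choose matrices whose column spaces attain $\beta_m$. Every output then has loss at least $\beta_m$. A uniform random output has expected loss $\bar\rho$.

Given separate estimates of the column spaces, output a point minimizing the mean distance to them. That mean is at most $\beta_m$, so the triangle inequality bounds the risk by $\beta_m+\varepsilon$. With complete noiseless observations, $\varepsilon=0$. ∎

**Proof of Proposition 2.**

We use the identity
$$\rho=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-s\rho^2})s^{-3/2}\,ds.\tag{4}$$
Put $I_m(s)=\int_{X_m}e^{-s\rho(x,y)^2}dy$. It is independent of $x$ and tends to $(\pi/s)^{d/2}$.

For $\nu=\sum\delta_{x_i}$, the quantity $\frac1m\sum_{i,j}e^{-s\rho(x_i,x_j)^2}$ is at least $1$, by the diagonal terms. It is also at least $I_m(s)$, by positive definiteness of the Gaussian kernel applied to $\nu-1$. Hence
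$$K1-\min K\nu\ \ge\ K1-\frac1m\sum_iK\nu(x_i)\ \ge\ \frac1{2\sqrt\pi}\int_0^\infty(1-I_m(s))_+\,s^{-3/2}ds.$$
By Fatou's lemma, the lower limit is at least
$$\frac1{2\pi}\int_1^\infty(1-u^{-d/2})u^{-3/2}du=\frac d{\pi(d+1)}.\qquad∎$$

**Proof of Lemma 3.**

Work first on $X$. In coordinates, $\rho(x,x+z)$ has an expansion in terms homogeneous in $z$ of degrees $1,2,\dots$. The first term is the Riemannian length of $z$. Hence $K$ is a classical elliptic pseudodifferential operator of order $-d-1$ [13, Chapter 7]. Its principal symbol is the Fourier transform of $|z|$. With the convention $e^{-2\pi iz\cdot\xi}$, this is
$$-\kappa_d|\xi|^{-d-1},\qquad\kappa_d=\frac{\Gamma((d+1)/2)}{2\pi^{(d+3)/2}}.\tag{5}$$

Suppose $Kf=0$. Then $f$ is smooth by ellipticity, and it has mean zero because $K1$ is a positive constant. Equation (4) and strict positive definiteness of Gaussians give $f=0$. Since $K$ is self-adjoint and elliptic, it has a classical inverse of order $d+1$. Both $K$ and its inverse preserve constants and mean-zero distributions, which gives (2). The order of $\mathcal E$ is $d$.

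We use the following standard consequence of the semiclassical functional calculus and composition formula [16, Chapter 14]. Let $A,A'$ be classical operators of total order $b$. Let $\psi$ range over a bounded set of smooth functions supported in $[1/2,2]$. Then $t^bA\psi(tD)A'$ is a semiclassical operator whose principal symbol is the product of the three principal symbols. In particular,
$$|A\psi(tD)A'|(x,y)\le C_N\,t^{-b-d}(1+\rho(x,y)/t)^{-N}\quad\text{for every }N.\tag{6}$$
As $t\to0$, its kernel rescaled by $t$ converges locally uniformly, and uniformly in the base point, to the inverse Fourier transform of that symbol. The same statements hold for $\varphi(tD)$ at small $t$, with $b=0$.

For large $t$ we have $\psi(tD)=0$, by the spectral gap. All our operators scale according to their orders, so (6) holds on $X_m$ with the same constants.

Take $\psi(s)=\varphi(s)-\varphi(2s)$, and sum (6) over dyadic scales $t=2^jr$.

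- The operators $H_r$ and $\mathcal EH_r$ involve $j<0$. The sums are at most $Cr(1+\rho/r)^{-d-1}$ and $C\rho^{1-d}(1+\rho/r)^{-2}$.
- The operator $\mathcal ES_r$ involves $j\ge0$. The sum is at most $C(r+\rho)^{-2d}$.
- For $\mathcal EP_r$ and $P_r\operatorname{div}\mathcal E$, use the multipliers $\psi(s)e^{-rs/t}$. For $t<r$ their seminorms are smaller than any power of $t/r$. The sums are at most $C(r+\rho)^{-2d}$ and $C(r+\rho)^{-2d-1}$.

This proves (a) and the first part of (b). The part of $|\mathcal EH_r|(\cdot,y)$ within distance $r$ of $y$ has integral $O(r)$, so (P1) gives the second part.

For (c), each dyadic piece converges to a limit determined by principal symbols in an orthonormal frame. These depend only on $d$. The pieces of $H_r$ and $\mathcal ES_r$ have supremum norms $O(t)$ and $O(t^{-2d})$, and those of $\mathcal EH_r$ have $L^1$ norm $O(t)$. These bounds are summable over the relevant scales, so dominated convergence applies. ∎

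**Proof of Lemma 4.**

Transport $\mu|_{V_j}$ to $y_j$ along geodesics. This uses a flux of mass at most $C_0\ell^{d+1}$.

In each component choose a rooted spanning tree. Starting from the leaves, send the fractional part of each current mass to its parent along a geodesic. All masses remain nonnegative. The root ends with an integer because the total is an integer. Each center sends less than one unit over a distance of at most $3\ell$, and the adjacency graph has bounded degree. ∎

**Proof of Lemma 5.**

Let $\{x_j\}$ be a maximal $t$-separated set. Take a partition of unity $\zeta_j$ subordinate to the balls $B_j=B(x_j,2t)$, and put $a_j=|F|(B_j)$. By (P3), both $a_j$ and $|J|(B_j)$ are at most $C\delta t^{d+1}$.

Use normal coordinates at $x_j$, divided by $t$. Let $\nu_j$ be $t^{-d}\nu$ restricted to $B(x_j,t/2)$. These smaller balls are disjoint. Let $\mathcal P$ be the space of polynomials of degree at most $d+1$ modulo constants, with a fixed norm.

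Test $\nu-1=\operatorname{div}J$ against a smooth majorant of the smaller ball, and against $|\nabla p|^2$ times a bump inside it. For small $\delta$, this shows that $\nu_j$ has bounded mass and
$$\int|\nabla p|^2d\nu_j\ge c\|p\|^2\qquad(p\in\mathcal P).$$

Define $\Psi:\mathcal P\to\mathcal P^*$ by
$$\Psi(p)(q)=\int\big[q(y+\nabla p(y))-q(y)\big]\,d\nu_j(y).$$
This is a polynomial map with bounded coefficients and $\Psi(0)=0$. Its derivative at zero is the uniformly positive definite form above.

The functional $q\mapsto-t^{-d}\operatorname{div}(\zeta_jF)(q)$ has norm at most $Ca_jt^{-d-1}\le C\delta$. For small $\delta$, the inverse function theorem represents it as $\Psi(p_j)$ with $\|p_j\|\le Ca_jt^{-d-1}$. Move the points in $B(x_j,t/2)$ by $y\mapsto y+\nabla p_j(y)$. They remain in $B_j$. Doing this for every $j$ defines $\tilde\nu$.

We now have $\tilde\nu-\nu+\operatorname{div}F=\sum_jT_j$. Each $T_j$ is supported in $B_j$ and annihilates coordinate polynomials of degree at most $d+1$. At most $Ct^d$ points were moved in $B_j$, each by at most $Ca_jt^{-d}$. Therefore
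$$|T_j(\phi)|\le Ca_j\sup_{B_j}|\nabla\phi|.$$

Since $\rho(x,\cdot)$ is $1$-Lipschitz, $|KT_j|\le Ca_j$. If $R=\mathrm{dist}(x,x_j)\ge4t$, the derivatives of $\rho(x,\cdot)$ of order $d+2$ on $B_j$ are $O(R^{-d-1})$ in unscaled normal coordinates. Subtracting the Taylor polynomial gives $|KT_j(x)|\le Ca_j(t/R)^{d+1}$. The balls $B_j$ have bounded overlap, so summing these bounds gives $Ct^dP_t|F|$. ∎

**Proof of Lemma 6.**

For constants $a_1,a_2,a_3\ge2$ to be chosen, put
$$t=a_3r,\qquad g=a_2a_3^dP_{a_1t}e,\qquad F=J-\mathcal E(W+g).$$
The hypothesis, the semigroup property and (P1) give
$$W_-+t^dP_t|J-\mathcal EW|\le Ca_3^dP_te\le C(a_1^d/a_2)\,g.$$
Lemma 3(a) and (P1) give $t^dP_t|\mathcal Eg|\le Ca_1^{-d}g$.

Let $C_1\ge1$ be the constant in Lemma 5. Choose $a_1$ and then $a_2$, independently of $a_3$, so that
$$W_-+C_1t^dP_t|F|\le g.\tag{7}$$
We also have $g\le(a_2C_0/a_3)t^{d+1}$ and $P_t|J|\le(C_0/a_3)t$. Hence Lemma 5 applies once $a_3$ is a large enough constant.

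By (2),
$$K(\nu-\operatorname{div}F)=K1+W+g-\langle W+g\rangle.$$
Lemma 5 and (7) give $K\tilde\nu\ge K1-\langle W+g\rangle$ almost everywhere, and hence everywhere by continuity. Finally, $\langle g\rangle=a_2a_3^d\langle e\rangle$. ∎

**Proof of Lemma 7.**

By (P1), $Z^{ar}\subseteq\{P_rv>\vartheta r^{d+1}\}$ for some $\vartheta>0$ depending on $a$. Put
$$r_j=2^j,\qquad h_j=\vartheta r_j^{d+1},\qquad I_j=\int\min(P_{r_j}v,\,h_{j-1}).$$
Since $P_{r_{j+1}}=P_{r_j}P_{r_j}$, Jensen's inequality gives
$$I_{j+1}\ge\int\min(P_{r_j}v,\,h_j)\ge I_j+\tfrac12h_j\,\big|\{P_{r_j}v>h_j\}\big|.$$
All the $I_j$ lie in $[0,C_0m]$. Thus one of the first $\lceil2C_0/(\vartheta\epsilon)\rceil$ scales has the required property. ∎

**Proof of Theorem 8.**

Apply Lemma 4 with $\mu=1$, $\ell=1$ and all cells. It gives a configuration with a flux $J$ satisfying $P_1|J|\le C$. Lemma 6 with $W=0$ and $e=|J|$ shows that $c_m(X)$ is bounded.

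Now let $X,Y$ be homogeneous spaces of dimension $d$. We will prove
$$\limsup_{m'\to\infty}c_{m'}(Y)\le\liminf_{m\to\infty}c_m(X).\tag{8}$$
Taking $Y=X$ shows that the limit exists. Exchanging $X$ and $Y$ shows that it depends only on $d$. By (1), this is the claimed expansion.

*Step 1: choose a scale.* Let $m$ run through a sequence attaining the lower limit, and let $\nu$ be optimal on $X_m$. Put $v=K\nu-\min K\nu$ and $E=\mathcal Ev$. For every $r$,
$$v\ge0,\qquad\langle v\rangle=c_m(X),\qquad\operatorname{div}E=\nu-1,\qquad v=H_r\nu+S_rv.\tag{9}$$

Let $a\ge2$ be a constant, depending only on $X$ and $Y$, that is specified in Step 3. Constants below may depend on $a$, except in (10) and (15). They never depend on $\epsilon$, $r$ or $L$.

Fix $\epsilon\in(0,1)$, and write
$$\ell=ar,\qquad\Lambda=r^{d+1},\qquad Z=\{P_rv>\Lambda\},\qquad Z^+=Z^{30\ell}.$$
By Lemma 7, after passing to a subsequence, a fixed $r\ge1$ satisfies $\Lambda|Z^+|\le\epsilon m$.

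Put $f=v+\Lambda\nu$. Since $P_r\nu=1+P_r\operatorname{div}\mathcal Ev$, Lemma 3 and (9) give
$$P_rf\le C\Lambda,\qquad P_r|E|\le Cr^{-d}P_rf\le Cr\qquad\text{outside }Z.\tag{10}$$

Let $\Omega_0=\{\mathrm{dist}(\cdot,Z)\ge20\ell\}$. We claim that
$$\int_{\Omega_0}P_r(f1_{\Omega_0^c})\le C\Lambda|Z^+|\le C\epsilon m.\tag{11}$$
Put $R(y)=r+\mathrm{dist}(y,\Omega_0)$. By (P2), the left side is at most $C\int_{\Omega_0^c}(r/R)\,df$.

For $y\notin\Omega_0$, the ball $B(y,R(y)/4)$ lies in $Z^+$. On this ball, $R$ lies between $\frac34R(y)$ and $\frac54R(y)$. Hence
$$\frac r{R(y)}\le C\int_{Z^+}\frac r{R(z)^{d+1}}\,1\{y\in B(z,R(z))\}\,dz.$$
Apply (P3) and (10) at a point of $\Omega_0$ nearest to $z$. This gives $f(B(z,R(z)))\le C\Lambda R(z)^{d+1}/r$. Integrating the last display against $f$ proves (11).

*Step 2: choose a cube.* Fix $L$ with $\sqrt L\ge30\ell$ and $r\Lambda/\sqrt L\le\epsilon$. Define
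$$q(x)=\Lambda1_{Z^+}(x)+1_{\Omega_0}(x)P_r(f1_{\Omega_0^c})(x)+\int_{\mathrm{dist}(x,y)\ge\sqrt L}P_r(x,y)\,df(y).$$
By (11), (P2) and $\langle f\rangle\le C\Lambda$, we have $\langle q\rangle\le C\epsilon$.

Average the integral of $v+\epsilon^{-1/2}q$ over the translates of an $L$-cube under the group. Some translate $Q$ satisfies
$$\int_Qv\le L^d\big(c_m(X)+C\sqrt\epsilon\big),\qquad\int_Qq\le C\sqrt\epsilon\,L^d.\tag{12}$$
Define the part to be kept and its core by
$$\Omega=\{x:\mathrm{dist}(x,Z)\ge20\ell,\ \mathrm{dist}(x,Q^c)\ge\sqrt L\},$$
$$O=\{x:\mathrm{dist}(x,Z)\ge21\ell,\ \mathrm{dist}(x,Q^c)\ge2\sqrt L\}.$$
On $O$ we have $P_r(f1_{\Omega^c})\le q$. Let $\chi$ be a $1/\ell$-Lipschitz function with values in $[0,1]$, equal to $1$ within $7\ell$ of $\Omega$ and to $0$ beyond distance $8\ell$.

*Step 3: copy the cube and fill the gaps.* For large $m'$, choose disjoint $L$-cubes $Q_i$ in $Y_{m'}$ that leave volume at most $\epsilon m'/\Lambda$ uncovered. The cube coordinates give maps $\Phi_i:Q\to Q_i$. They preserve volume, and therefore divergence. We may assume that they distort lengths by a factor of at most $1.1$.

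Let $\Omega',O'$ be the unions of the copies of $\Omega,O$, and put $U=(Y_{m'}\setminus O')^r$. Within each cube, $U$ lies in the copy of $Q\cap Z^+$ together with a boundary layer of width $4\sqrt L$. Thus (12) and the choice of $L$ give
$$\Lambda|U|\le C\sqrt\epsilon\,m'.\tag{13}$$

Push $\nu,E,\chi$ forward to every $Q_i$, and call the results $\nu^*,E^*,\chi^*$. Extend $\chi^*$ by zero. Define
$$\mu=1+\operatorname{div}(\chi^*E^*)=\chi^*\nu^*+(1-\chi^*)+\nabla\chi^*\cdot E^*.\tag{14}$$
Take Voronoi cells at scale $\ell$. Call $V_j$ *clean* if $\chi^*=1$ on $B(y_j,2\ell)$, and let $\mathcal D$ consist of the other cells. On clean cells, $\mu=\nu^*$. We check the hypotheses of Lemma 4 for $\mathcal D$.

If $V_j$ misses the support of $\chi^*$, then $\mu=1$ on it. Otherwise $V_j$ lies in a copy of $Q\setminus Z$. Covering it by $r$-balls and using (10) and (P3) gives $\nu^*(V_j)\le C\ell^d$ and $\int_{V_j}|E^*|\le Cr\ell^d$. In particular, $|\mu|(V_j)\le C\ell^d$.

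Let $\phi$ be the tent function of height one on $B(y_j,\ell/2)$. The first two terms on the right of (14) are nonnegative, so
$$\mu(V_j)\ge\int\phi-\int\nabla(\phi\chi^*)\cdot E^*-\int_{V_j}|\nabla\chi^*||E^*|\ge(c-C/a)\,\ell^d.\tag{15}$$
We fix $a$ so that this is nonnegative.

For integrality, first consider a component of $\mathcal D$ whose union $T$ lies in the interior of one cube. There we have $\nu^*-\mu=\operatorname{div}((1-\chi^*)E^*)$. Let $\Sigma=T\cap\operatorname{supp}(1-\chi^*)$. Any cell at distance less than $\ell$ from $\Sigma$ belongs to $\mathcal D$ and is adjacent to a cell of $T$. Hence $\Sigma^\ell\subseteq T$. Testing against a function supported in $\Sigma^\ell$ and equal to $1$ near $\Sigma$ gives $\mu(T)=\nu^*(T)$, which is an integer.

All other components meet the complement of the cube interiors. This complement is connected because $d\ge2$, and it is covered by cells of $\mathcal D$. So there is exactly one other component. Its mass is an integer because $\mu$ has total mass $m'$.

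Lemma 4 now gives a configuration and a flux
$$\nu'=\nu^*|_{\text{clean cells}}+\sum_{\mathcal D}N_j\delta_{y_j},\qquad J=\chi^*E^*+\sum_{\mathcal D}J_j,$$
with $\operatorname{div}J=\nu'-1$. The centers of the cells in $\mathcal D$ are at least $4\ell$ from $\Omega'$. Hence $\nu'=\nu^*$ and $J=E^*$ on $\Omega'$.

*Step 4: repair.* Let $h$ equal the copies of $v$ on $\Omega'$ and zero elsewhere. Put
$$W=H_r\nu'+S_rh,\qquad f'=h+\Lambda\nu'.$$
There are at most $m'/L^d$ cubes, so (12) gives
$$\langle W\rangle=\langle h\rangle\le c_m(X)+C\sqrt\epsilon.\tag{16}$$
By (10), (P3) and Lemma 4, each $r$-ball has $f'$-mass at most $C\Lambda r^d$ and $|J|$-mass at most $Cr^{d+1}$. Then (P3) and Lemma 3 give, everywhere,
$$P_rf'\le C\Lambda,\qquad P_r|J|\le Cr,\qquad|W|+r^dP_r|J-\mathcal EW|\le C\Lambda.\tag{17}$$

We need better estimates on the cores. For $x\in O$ and $y=\Phi_i(x)$, put
$$b(y)=P_r(f1_{\Omega^c})(x)+P_r(f'1_{(\Phi_i\Omega)^c})(y).$$
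By (10) and (17), $b\le C\Lambda$.

In the identity $v=H_r\nu+S_rv$, split $(\nu,v)$ into its parts inside and outside $\Omega$. In the definition of $W$, split $(\nu',h)$ along $\Phi_i\Omega$ in the same way. The inner parts coincide in cube coordinates and have mass at most $C\Lambda L^d$, so Lemma 3(c) applies to them. The outer parts are at distance at least $r$ from $x$ and $y$ respectively, so Lemma 3(a,b) bounds their contributions. We obtain
$$|W(y)-v(x)|\le Cb(y)+\eta,\qquad r^d\int_{O'}|J-\mathcal EW|\le C\int_{O'}b+\eta m',\tag{18}$$
where $\eta\to0$ as $m,m'\to\infty$ with $r,L$ fixed.

We next bound $\int_{O'}b$. The first term of $b$ contributes at most $C\sqrt\epsilon\,m'$, by (12). In the second term, the mass outside $\Omega'$ contributes at most $f'(Y_{m'}\setminus\Omega')\le C\Lambda|U|$, by (P4). The mass in other copies of $\Omega$ is at distance at least $\sqrt L$, so by (P2) it contributes at most $Cr\Lambda m'/\sqrt L$. Altogether,
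$$\int_{O'}b\le C\sqrt\epsilon\,m'.\tag{19}$$

For a large constant $C_2$, define
$$e=C_2\big[(b+\eta)1_{O'}+\Lambda1_U\big]+r^d|J-\mathcal EW|.$$
We check that $P_r$ applied to the first summand dominates $W_-$. On $U$, this follows from (17) and (P4). If $y\notin U$, then $B(y,r)$ lies in one copy of $O$, and $b$ varies by a bounded factor on this ball, by (P1). The claim then follows from (18) and $v\ge0$.

Once $\eta\le1$, (17) gives $P_re\le C\Lambda$. By (P4) and (17), the measure $r^d|J-\mathcal EW|$ has mass at most $C\Lambda|U|$ outside $O'$. Together with (13), (18) and (19), this gives $\langle e\rangle\le C(\sqrt\epsilon+\eta)$.

Lemma 6 and (16) yield
$$c_{m'}(Y)\le c_m(X)+C(\sqrt\epsilon+\eta).$$
Letting $m,m'\to\infty$ and then $\epsilon\to0$ proves (8).

*Step 5: bound the constant.* The lower bound in (3) is Proposition 2. For the upper bound, we may evaluate $\gamma_d$ on any homogeneous space, and we use flat tori.

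Let $\mathcal L$ be a lattice of covolume one, with dual $\mathcal L^*$. The convex cone generated by $\{\xi\xi^T:\xi\in\mathcal L\}$ is dense in the positive semidefinite cone, so it contains every positive definite matrix. Apply this to $I$ minus a small multiple of $\sum\xi\xi^T$ over a basis of $\mathcal L$. We get a finite sum $I=\sum_jw_j\xi_j\xi_j^T$ with $w_j>0$, where the $\xi_j$ include a basis. The map
$$x\mapsto\big(\sqrt{w_j}\,e^{2\pi i\xi_j\cdot x}/2\pi\big)_j$$
embeds $\mathbb R^d/\mathcal L^*$ isometrically as a homogeneous space of volume one.

By (5), the Fourier coefficients of $\rho(\cdot,0)$ are $-(\kappa_d+o(1))|\xi|^{-d-1}$ as $|\xi|\to\infty$. For an integer $p$, averaging over the $m=p^d$ points of $p^{-1}\mathcal L^*/\mathcal L^*$ retains only the frequencies in $p\mathcal L$. Bounding the Fourier series termwise and letting $p\to\infty$ gives
$$\gamma_d\le\kappa_d\sum_{\xi\in\mathcal L\setminus0}|\xi|^{-d-1}.\tag{20}$$

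Siegel's theorem [11] states that, for integrable $g\ge0$ and $d\ge2$, the mean of $\sum_{\xi\in\mathcal L\setminus0}g(\xi)$ over lattices of covolume one is $\int g$. Let $b_d$ be the volume of the unit ball. Define $R$ by $b_dR^d=2/(d+1)$, and take any $T>(d+1)b_d/R$. Let $g=T/2$ on $|\xi|\le R$ and $g=|\xi|^{-d-1}$ elsewhere. Then
$$\int g=\frac T{d+1}+\frac{d\,b_d}R<T.$$
So some lattice has $\sum g<T$. Nonzero lattice vectors come in opposite pairs, so none has length at most $R$. Its sum in (20) is therefore below $T$. Letting $T$ decrease gives
$$\gamma_d\le\frac{(d+1)\kappa_db_d}R=\frac{\Gamma((d+3)/2)}{\pi^{3/2}\,\Gamma(d/2+1)}\;b_d^{1/d}\Big(\frac{d+1}2\Big)^{1/d}.$$
The inequalities $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ and $b_d^{1/d}\le\sqrt{2\pi e/d}$ give the upper bound in (3). That bound is below $1$ because $1+2/d\le2$ and $(d+1)/2\le1.3^d$ for $d\ge2$. ∎

### 5.1 REMARKS

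**Remark 9.** *Suppose the $m$ subspaces are drawn independently from one prior, as in the collective testing problem of [7]. With complete noiseless observations, the Bayes risk is at most $(1-1/m)\bar\rho$. For $d\ge2$ and large $m$ this is below $\beta_m$, so no such prior yields the sharp bound.*

*Proof.* Output the first subspace. Under a prior $\alpha$, the expected loss is $(1-1/m)\iint\rho\,d\alpha\,d\alpha$. Apply (4) and positive definiteness to the difference between $\alpha$ and the uniform distribution. This bounds the double integral by $\bar\rho$. Now compare with Theorem 8. ∎

**Remark 10.** For $d=2$, the lower bound in (3) is $2/(3\pi)\approx0.212$. Evaluating (20) numerically for the hexagonal lattice gives about $0.225$. These bounds apply both to rank-one matrices with three rows and to the sphere $S^2$.

## 6 CONCLUSION AND DISCUSSION

For fixed $n\ge3$ and $1\le k<n$, we determined the minimax bias of CMF up to $o(m^{-1-1/d})$ as the number of matrices grows. No lower bound valid for all observation schemes can exceed this bias. Its second term has a limiting constant shared by all homogeneous spaces of dimension $d$.

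The theorem does not give the exact value of $\gamma_d$, and we do not know whether the best lattice attains (20). The error term is not quantified, so the expansion does not cover ranks or dimensions that grow with $m$. Under partial observation, Proposition 1 places the minimax risk between $\beta_m$ and $\bar\rho$, but its exact position in that interval remains open.

## References

[1] A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178, 2013.

[2] S. Borodachov, D. Hardin, A. Reznikov and E. Saff. Optimal discrete measures for Riesz potentials. *Transactions of the AMS*, 370, 2018.

[3] S. Borodachov, D. Hardin and E. Saff. *Discrete Energy on Rectifiable Sets*. Springer, 2019.

[4] L. Brandolini, C. Choirat, L. Colzani, G. Gigante, R. Seri and G. Travaglini. Quadrature rules and distribution of points on manifolds. *Annali della Scuola Normale Superiore di Pisa*, 13, 2014.

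[5] A. Breger, M. Ehler and M. Gräf. Quasi Monte Carlo integration and kernel-based function approximation on Grassmannians. In *Frames and Other Bases in Abstract and Function Spaces*. Birkhäuser, 2017.

[6] D. Hardin, A. Kendall and E. Saff. Polarization optimality of equally spaced points on the circle for discrete potentials. *Discrete & Computational Geometry*, 50, 2013.

[7] C. Lan, J. Wang and J. Huan. Towards a theoretical understanding of negative transfer in collective matrix factorization. In *UAI*, 2016.

[8] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 156, 1986.

[9] M. Petrache and S. Serfaty. Next order asymptotics and renormalized energy for Riesz interactions. *Journal of the Institute of Mathematics of Jussieu*, 16, 2017.

[10] E. Sandier and S. Serfaty. From the Ginzburg–Landau model to vortex lattice problems. *Communications in Mathematical Physics*, 313, 2012.

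[11] C. L. Siegel. A mean value theorem in geometry of numbers. *Annals of Mathematics*, 46, 1945.

[12] K. B. Stolarsky. The sum of the distances to $N$ points on a sphere. *Pacific Journal of Mathematics*, 57, 1975.

[13] M. E. Taylor. *Partial Differential Equations II*. Springer, second edition, 2011.

[14] G. Wagner. On means of distances on the surface of a sphere (lower bounds). *Pacific Journal of Mathematics*, 144, 1990.

[15] G. Wagner. On means of distances on the surface of a sphere II (upper bounds). *Pacific Journal of Mathematics*, 154, 1992.

[16] M. Zworski. *Semiclassical Analysis*. American Mathematical Society, 2012.
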